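# Teaching a Linear Behavior Cloning Agent Almost Exactly with 2d−2 Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Exactly teaching a policy to a Linear Behavior Cloning (LBC) learner can require a demonstration in every state. We show that this obstacle disappears if the teacher may demonstrate a slightly different policy. Consider $d$ features, $n$ states and $A$ actions, where no two states have parallel feature difference vectors. For every realizable target, $2d-2$ demonstrations force all consistent learners to follow the target outside a set of $O(d^2\log(nA/d))$ states. With one demonstration fewer, $\lfloor n/(2d-2)\rfloor$ errors can be unavoidable. For $d\ge3$ and a budget $3d\le k\le n/100$, the optimal worst-case number of errors is

$$\Theta\left(\min\left\{n,\ \frac{d\log(nA/d)}{\log(k/d)}\right\}\right),$$

whereas a teacher restricted to the target's actions can incur $\Omega(dn/k)$. A randomized polynomial-time algorithm, "Teach by Outward Walk (TOW)", attains the upper bounds. We also give a guarantee for arbitrary feature maps and infinite state spaces. When parallel difference vectors have probability zero, $2d-2$ demonstrations achieve any positive error level.

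## 1 Motivation

An LBC learner receives state–action pairs and may adopt any linear policy consistent with them. Bharti, Wright, Singla and Zhu [2] characterized the smallest demonstration set that forces such a learner to adopt a target policy: it is a minimum cover of the extreme rays of a cone. Their purpose was to avoid demonstrating every state of a large environment. Yet the minimum cover can be the whole state space, even with three features and two actions. Tolerating an error rate $\varepsilon$ helps only moderately, since order $d/\varepsilon$ demonstrations of the target may still be needed. This leaves a basic question open: **how accurately can an arbitrary linear policy be taught with a number of demonstrations that depends only on the number of features?**

We show that it can be taught almost perfectly. The teacher must be willing to demonstrate a few actions that the target would not take.

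**Example 1 (Stay or leave).** Let $u_1,\dots,u_n$ be equally spaced unit vectors in the plane, and write a weight vector as $(x,t)\in\mathbb R^2\times\mathbb R$. In state $j$, the action *stay* has score $0$ and *leave* has score $\langle u_j,x\rangle-t$. The target always stays.

The states in which a learner may leave form a circular interval, and every circular interval is possible. So after $k$ demonstrations of *stay*, some consistent learner is wrong in at least $(n-k)/k$ states. Now demonstrate *stay* in state 1, *leave* in state 2 and *stay* in state 3. Every consistent learner is then wrong in state 2 only.

Here a hard policy has an easy neighbor. In general all neighbors of the target can be hard, and so can their neighbors. We determine how far one has to go.

**Our Contributions.** For instances without parallel difference vectors in distinct states, we prove the following bounds.

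| Budget | Worst-case number of wrong states |
|---|---|
| $k\le 2d-3$ | at least $\lfloor n/(2d-2)\rfloor$ |
| $k\ge 2d-2$ | at most $3d^2\ln(nA/d)$ |
| $3d\le k\le n/100$, $d\ge3$ | $\Theta(\min\{n,\ d\ln(nA/d)/\ln(k/d)\})$ |
| Same range, target actions only | at least $dn/(120k)$ |

All implied constants are absolute. The upper bounds hold for every target and require no margin. In the terminology of [2], every realizable policy lies within $3d^2\ln(nA/d)$ states of a policy whose teaching dimension is at most $2d-2$. Section 3.4 treats arbitrary features and state distributions, using only sample access to the states.

## 2 Problem Formulation

We keep the learner of [2] and relax the teacher's task.

> **Procedure 1: Teaching with a budget**
> 1. The teacher knows the features and a target policy $\pi^\dagger$. It sends a consistent set $D$ of at most $k$ state–action pairs.
> 2. The learner forms the version space $V(D)$.
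> 3. The learner acts greedily with respect to an arbitrary $w\in V(D)$.

### 2.1 The Linear Behavior Cloning Learner

Let $\mathcal S$ have $n$ states, let $\mathcal A$ have $A\ge2$ actions, and let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, where $n\ge d\ge2$. The score of action $a$ in state $s$ is $\langle w,\phi(s,a)\rangle$. We assume that distinct actions in a state have distinct features. Thus the *difference vectors* $\psi_{sab}=\phi(s,a)-\phi(s,b)$, for $a\ne b$, are nonzero.

For a set $U$ of vectors and a demonstration set $D\subseteq\mathcal S\times\mathcal A$, put

$$V(U)=\{w:\langle w,\psi\rangle>0\ \ \forall\psi\in U\},\qquad \Psi(D)=\{\psi_{sab}:(s,a)\in D,\ b\ne a\}.$$

The version space is $V(D)=V(\Psi(D))$. We call $D$ *consistent* if $V(D)\neq\emptyset$.

For a policy $\pi:\mathcal S\to\mathcal A$, let $D^\pi_T=\{(s,\pi(s)):s\in T\}$ and $V(\pi)=V(D^\pi_{\mathcal S})$. The policy is *realizable* if $V(\pi)\ne\emptyset$. Its teaching dimension $\mathrm{TD}(\pi)$ is the least $|T|$ with $V(D^\pi_T)=V(\pi)$.

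Let $\Pi$ be the set of realizable policies. Any $h\ge d$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom hi\le(eh/d)^d$ regions. Taking $h=n\binom A2$ and using $e/2\le A\le nA/d$ gives

$$\ln|\Pi|\le 3d\ln(nA/d).\tag{1}$$

### 2.2 The Teacher

**Assumption 1 (Realizability).** The target $\pi^\dagger$ belongs to $\Pi$.

Let $\mathrm{Err}(w)$ be the set of states $s$ in which $\pi^\dagger(s)$ is not the unique best action under $w$. For consistent $D$, define

$$\mathrm{err}(D)=\max_{w\in V(D)}|\mathrm{Err}(w)|,\qquad X(D)=\bigcup_{w\in V(D)}\mathrm{Err}(w).$$

Outside the *exceptional set* $X(D)$, all consistent learners follow the target. Clearly $\mathrm{err}(D)\le|X(D)|$. We prove upper bounds for $|X(D)|$ and lower bounds for $\mathrm{err}(D)$, so the results hold for both measures. We call $D$ *truthful* if $D\subseteq D^{\pi^\dagger}_{\mathcal S}$.

Two states are *linked* if a difference vector of one is a scalar multiple of a difference vector of the other.

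**Assumption 2 (Genericity).** No two distinct states are linked.

This is much weaker than general position. For example, it holds for the standard multiclass model with a bias, $\phi(s,a)=(x_s,1)\otimes e_a$, whenever the vectors $x_s$ are distinct. Some such condition is needed to count errors, because copying every state $t$ times multiplies the number of errors by $t$. Section 3.4 replaces Assumption 2 by a quantitative parameter.

Our main object is the minimax error

$$\mathcal E(d,n,A,k)=\max_{(\phi,\pi^\dagger)}\ \min_{D\text{ consistent},\ |D|\le k}\mathrm{err}(D),$$

where the maximum is over instances satisfying Assumptions 1 and 2.

## 3 Algorithm and Analysis

### 3.1 Teaching Dimension as a Count of Pivotal States

A state $s$ is *pivotal* for $\pi\in\Pi$ if some realizable policy differs from $\pi$ in state $s$ only. Let $P(\pi)$ be the set of pivotal states. Every teaching set for $\pi$ contains $P(\pi)$. The converse is the generic case of the extreme ray characterization in [2]; a direct proof is in the appendix.

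**Lemma 1.** *Under Assumption 2, $V(D^\pi_{P(\pi)})=V(\pi)$ for every $\pi\in\Pi$. Hence $\mathrm{TD}(\pi)=|P(\pi)|$.*

A policy that is hard to teach therefore has many neighbors. We will direct the steps between neighbors so that few steps enter any one policy. A walk through hard policies then spreads out exponentially, and by (1) it must soon end.

### 3.2 Directing the Steps between Policies

We select a point in each version space that depends on few constraints. The maximum-margin point depends on at most $d$ constraints. The sharp threshold requires $d-1$, which the next lemma provides. Its proof is in the appendix.

**Lemma 2 (Anchors).** *To every set $U$ of difference vectors with $V(U)\ne\emptyset$ one can assign a point $f(U)\in V(U)$ with the following property. Each such $U$ has a subset $B$ with $|B|\le d-1$ such that*

$$f(U')=f(U)\quad\text{whenever }B\subseteq U'\subseteq U.$$

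*For rational features, $f(U)$ is computable in polynomial time.*

Write $f(D)=f(\Psi(D))$. A state $s$ is *binding* for $\pi$ if

$$f(D^\pi_{\mathcal S\setminus\{s\}})\ne f(D^\pi_{\mathcal S}).$$

A policy has at most $d-1$ binding states. Indeed, choose one state producing each vector of $B$; deleting any other state leaves the anchor unchanged.

A *move* $\pi\to\pi'$ is a pair of realizable policies that differ in exactly one state, where that state is not binding for $\pi$.

**Lemma 3 (Few predecessors).** *At most $d-1$ moves end at any given policy.*

*Proof.* Suppose $\pi\to\pi'$ changes state $s$. Put

$$w=f(D^{\pi'}_{\mathcal S\setminus\{s\}})=f(D^{\pi}_{\mathcal S\setminus\{s\}}).$$

Since $s$ is not binding for $\pi$, we have $w=f(D^\pi_{\mathcal S})\in V(\pi)$. So $\pi$ is the policy induced by $w$, and is determined by $\pi'$ and $s$. Also $w\notin V(\pi')$, so $s$ is binding for $\pi'$. This leaves at most $d-1$ choices of $s$. ∎

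The bound does not depend on how many actions are available in the changed state.

### 3.3 The Teaching Algorithm and Its Optimality

> **Algorithm 1: Teach by Outward Walk (TOW)**, with budget $k\ge2d-2$
> 1. Set $\pi\leftarrow\pi^\dagger$.
> 2. While $|P(\pi)|>k$:
>    - choose $s$ uniformly among the pivotal states that are not binding for $\pi$;
>    - replace $\pi(s)$ by the first other action that keeps $\pi$ realizable.
> 3. Demonstrate $D=D^\pi_{P(\pi)}$.

An iteration uses at most $nA$ linear feasibility tests and $n+1$ anchor computations. Define

$$\gamma=\ln\frac{k-d+2}{d-1}.$$

For $k\ge2d-2$ we have $\gamma\ge\ln\frac d{d-1}\ge1/d$. For $k\ge3d$ we have $\gamma\ge\ln(k/d-1)\ge\frac12\ln(k/d)$.

**Theorem 1 (Almost exact teaching).** *Suppose Assumptions 1 and 2 hold, and let $k\ge2d-2$ and $\delta\in(0,1]$. With probability greater than $1-\delta$, TOW stops after at most*

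$$r=\frac{3d\ln(nA/d)+\ln(1/\delta)}{\gamma}$$

*moves. Its output is then consistent, with $|D|\le k$ and $|X(D)|\le r$. In particular,*

$$\mathcal E(d,n,A,k)\le3d^2\ln(nA/d)\quad(k\ge2d-2),\qquad \mathcal E(d,n,A,k)\le\frac{6d\ln(nA/d)}{\ln(k/d)}\quad(k\ge3d).$$

*Proof.* Let $p_j(\pi)$ be the probability that the algorithm makes at least $j$ moves and is at $\pi$ after move $j$. Whenever it moves, it chooses among at least $(k+1)-(d-1)=k-d+2$ states. Any particular move thus has conditional probability at most $1/(k-d+2)$. By Lemma 3,

$$\max_\pi p_{j+1}(\pi)\le\frac{d-1}{k-d+2}\max_\pi p_j(\pi).$$

Hence $p_j(\pi)\le e^{-\gamma j}$, and the probability of making at least $j$ moves is at most $|\Pi|e^{-\gamma j}$. For $j=\lfloor r\rfloor+1$, this is less than $\delta$ by (1).

At termination, Lemma 1 gives $V(D)=V(\pi)\ne\emptyset$. So $X(D)$ is exactly the set of states where $\pi$ and $\pi^\dagger$ differ, and each move adds at most one state to it. Taking $\delta=1$ gives the bounds on $\mathcal E$. ∎

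The budget $2d-2$ cannot be reduced.

**Theorem 2 (Sharp threshold).** *If $k\le2d-3$, then $\mathcal E(d,n,A,k)\ge\lfloor n/(2d-2)\rfloor$.*

*Proof.* Write $w=(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Divide the states as evenly as possible into groups $(i,\sigma)\in[d-1]\times\{-1,1\}$. For the $j$-th state $s$ of group $(i,\sigma)$, set

$$\phi(s,a)=a\cdot(\sigma e_i,-j),\qquad a\in\{0,\dots,A-1\}.$$

This instance is generic, and $w=(0,1)$ realizes the target $\pi^\dagger\equiv0$. A consistent demonstration in $s$ imposes a single strict inequality, namely a sign for $\sigma x_i-jt$.

If $|D|\le2d-3$, some coordinate $x_i$ occurs in at most one of these inequalities. Starting from any $w\in V(D)$, we can send $\sigma x_i$ to $+\infty$ within $V(D)$ for at least one sign $\sigma$. The learner is eventually wrong in every state of group $(i,\sigma)$. ∎

We next show that the logarithm in Theorem 1 is necessary, with the right base and the right dependence on $A$. The construction places many layers of chords in a disk, so that no small collection of states can enclose a region. Details are in the appendix.

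**Lemma 4 (Tower of arcs).** *Let $q\ge2$, $r\ge1$ and $m$ be integers with*

$$m\ge4(q+r),\qquad m(A-1)\ge4(4q)^r.$$

*There is a generic realizable instance in $\mathbb R^3$, with $m$ states and $A$ actions, in which every consistent $D$ with $|D|\le q$ has $\mathrm{err}(D)\ge r$.*

**Theorem 3 (Matching lower bound).** *If $d\ge3$ and $d\le k\le n/100$, then*

$$\mathcal E(d,n,A,k)\ge\min\left\{\frac n{64},\ \frac{d\ln(nA/d)}{240\ln(2k/d)}\right\}.$$

*Proof.* Put $p=\lfloor d/3\rfloor$, $m=\lfloor n/p\rfloor$ and $q=\lceil2k/p\rceil$. Then

$$\frac d5\le p\le\frac d3,\qquad q\le\frac{3k}p,\qquad m\ge\frac n{2p}\ge16q.\tag{2}$$

Let

$$r=\left\lfloor\min\left\{\frac m8,\ \frac{\ln(m(A-1)/4)}{\ln(4q)}\right\}\right\rfloor.$$

By (2), $r\ge1$, and Lemma 4 applies with any number of states that is at least $m$.

Divide the states into $p$ blocks of size at least $m$. Give each block the instance of Lemma 4 on its own three coordinates, with zero features elsewhere. The combined instance is generic and realizable. Its version spaces are products of the blocks' version spaces, with any unused coordinates free.

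If $D$ is consistent and $|D|\le k$, at least $p/2$ blocks receive at most $q$ demonstrations. Choosing a worst weight vector in each block gives $\mathrm{err}(D)\ge pr/2$.

Since $nA/d\ge200$, we have $m(A-1)/4\ge3nA/(16d)\ge\sqrt{nA/d}$. Also $4q\le60k/d\le(2k/d)^6$. Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we obtain

$$\frac{pr}2\ge\min\left\{\frac{pm}{32},\ \frac{p\ln(nA/d)}{48\ln(2k/d)}\right\}.$$

The claim now follows from (2). ∎

Theorems 1 and 3 together determine the minimax error.

**Corollary 1 (Optimal trade-off).** *Uniformly over $d\ge3$, $A\ge2$ and $3d\le k\le n/100$,*

$$\mathcal E(d,n,A,k)=\Theta\left(\min\left\{n,\ \frac{d\ln(nA/d)}{\ln(k/d)}\right\}\right).$$

### 3.4 Arbitrary Features and Infinite State Spaces

We now drop Assumption 2. Let $\mathcal S$ be any measurable space with a probability distribution $\mu$. Let $\phi$ be measurable and $\pi^\dagger$ realizable. Write $N(s)$ for the set of states linked to $s$, which includes $s$ itself, and put

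$$\kappa=\sup_s\mu(N(s)).$$

For a generic instance, $\kappa$ is the largest probability of a single state.

The teacher draws $s_1,\dots,s_m$ independently from $\mu$. It keeps each draw that is linked to no earlier draw, and runs TOW on the kept states. The set $X(D)$ below is taken in the full state space.

**Theorem 4 (Teaching from a sample).** *Let $2d-2\le k\le3d$, $m\ge6d$, $\kappa\le1/(16m)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output $D$ is consistent, has size at most $k$, and satisfies*

$$\mu(X(D))\le\varepsilon:=\frac8m\left(r+k\ln\frac{emA}k+\ln\frac4\delta\right),\qquad\text{where } r=\frac{3d\ln(mA/d)+\ln(2/\delta)}\gamma.$$

*Proof.* The kept states form a generic instance with at most $(mA/d)^{3d}$ realizable policies. By the proof of Theorem 1, with probability at least $1-\delta/2$ the set $X(D)$ contains at most $r$ kept states. It remains to show that, with probability at least $1-\delta/2$, every candidate $D$ with $\mu(X(D))>\varepsilon$ has more than $r$ kept states in $X(D)$.

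Fix $I\subseteq[m]$ with $|I|\le k$ and actions $(a_i)_{i\in I}$. Condition on $(s_i)_{i\in I}$. This fixes the candidate $D=\{(s_i,a_i):i\in I\}$ and the set $X=X(D)$. Suppose $\eta=\mu(X)>\varepsilon$. Then $m\eta\ge8k$, so $k\kappa\le\eta/4$.

We first bound the part of $X$ linked to the other draws. For $j\notin I$, let $Y_j=\mu(X\cap N(s_j))$, and put $Z=\sum_{j\notin I}Y_j$. The $Y_j$ are independent and lie in $[0,1/m]$. Since linkage is symmetric,

$$\mathbb EY_j=\int_X\mu(N(s))\,d\mu(s)\le\eta\kappa.$$

Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{mZ}\le e^{2m^2\eta\kappa}\le e^{m\eta/8}$. Hence

$$\Pr(Z\ge\eta/4)\le e^{-m\eta/8}.$$

Next reveal the draws outside $I$ in increasing order. For $i\notin I$, let $\xi_i$ indicate that $s_i$ lies in $X$ and is linked to no $s_j$ with $j\in I$ or $j<i$. Such a draw is kept. Let $p_i$ be the conditional probability that $\xi_i=1$, given the past. On the event $Z<\eta/4$, every $p_i$ is at least $\eta-k\kappa-Z\ge\eta/2$.

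Since $\mathbb E[e^{-\xi_i}\mid\text{past}]\le e^{-p_i/2}$, we have $\mathbb E\exp\sum_{i\notin I}(p_i/2-\xi_i)\le1$. There are at least $m/2$ indices outside $I$, so Markov's inequality gives

$$\Pr\Big(Z<\eta/4,\ \sum_{i\notin I}\xi_i\le r\Big)\le e^{r-m\eta/8}.$$

Thus $X$ contains at most $r$ kept states with probability at most $2e^{r-m\varepsilon/8}$. There are at most $(emA/k)^k$ choices of $I$ and actions. The union bound is therefore $\delta/2$. ∎

**Corollary 2.**

*(a) If $\kappa=0$, then for every $\varepsilon\in(0,1)$ there are at most $2d-2$ demonstrations with $\mu(X(D))\le\varepsilon$. They are found with probability at least $1/2$ from $O((d^2/\varepsilon)\ln(dA/\varepsilon))$ sampled states.*

*(b) If $0<\kappa\le1/(96d)$, there are at most $3d$ demonstrations with*

$$\mu(X(D))=O\left(\min\left\{1,\ d\kappa\ln\frac A{d\kappa}\right\}\right).$$

*Proof.* Apply Theorem 4 with $\delta=1/2$. For (a), take $k=2d-2$ and use $\gamma\ge1/d$. For (b), take $k=3d$ and $m=\lfloor1/(16\kappa)\rfloor$. ∎

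Both parts are tight. For (a), take the instance of Theorem 2 with a uniformly random group and $j$ uniform on $[1,2]$. Then $\kappa=0$, and $2d-3$ demonstrations leave error at least $1/(2d-2)$. For (b), Theorem 3 with uniform $\mu$ gives a matching bound for $\kappa=1/n$, whenever $d\ge3$ and $n\ge300d$.

These bounds also control the return in a Markov decision process with horizon $H$ and rewards in $[0,1]$. Let $\mu$ be the average state distribution of $\pi^\dagger$. Any consistent learner can be coupled with the target until it first enters $X(D)$, which happens with probability at most $H\mu(X(D))$. As in [17], the expected returns differ by at most $H^2\mu(X(D))$. So when $\kappa=0$, the number of demonstrations is independent of the horizon as well.

## 4 Examples

We work out two families of instances analytically.

### 4.1 Many Copies of Stay or Leave

The first family shows that departing from the target's actions is essential. The argument is a standard $\varepsilon$-net lower bound; compare [8].

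**Proposition 1.** *If $d\ge3$ and $d\le k\le n/100$, there is a generic realizable instance in which every truthful $D$ with $|D|\le k$ has $\mathrm{err}(D)\ge dn/(120k)$.*

*Proof.* Use $p,m,q$ and the blocks from Theorem 3. In each block place Example 1, with features $a\cdot(u_j,-1)$ for $a\in\{0,\dots,A-1\}$ and target action $0$.

At least $p/2$ blocks receive at most $q$ demonstrations. Each of them contains a circular interval of at least $(m-q)/q\ge n/(12k)$ undemonstrated states. One consistent weight vector is wrong on all these intervals. This gives at least $pn/(24k)\ge dn/(120k)$ errors. ∎

With $3d$ demonstrations, every truthful teacher therefore leaves $n/360$ errors on this instance, while TOW leaves $O(d\ln(nA/d))$.

### 4.2 Boolean Threshold Functions

Let $\mathcal S=\{0,1\}^m$, with $\phi(x,1)=(x,1)$ and $\phi(x,0)=0$. The realizable policies are the threshold functions, and the teaching dimension is the *specification number* of [1]. A constant function has specification number $2^m$, because any one vertex of the cube can be cut off by a hyperplane.

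The instance is generic, with $d=m+1$. For $k=3m$ we have $\gamma\ge\ln2$, and $k=2m$ is the threshold budget. Theorem 1 gives the following.

**Proposition 2.** *Every threshold function of $m$ variables differs on $O(m^2)$ inputs from one with specification number at most $3m$. It differs on $O(m^3)$ inputs from one with specification number at most $2m$.*

## 5 Related Work

Goldman and Kearns [7] studied the teaching dimension of finite classes. The learner used here, and its description by cones of difference vectors, come from Bharti et al. [2], who treat exact and truthful teaching. Example 1 is a geometric form of the familiar class of singletons together with the empty set.

The closest positive results concern a *random* target. Cover [4], Fukuda et al. [6] and Kumar et al. [12] show that a uniformly random region of a hyperplane arrangement has $O(d)$ facets on average. Kumar et al. also suggest teaching on a sampled pool of examples. An average over all regions says nothing about the neighborhood of a prescribed target. Theorem 1 applies to every target and any number of actions, and Theorem 3 shows that its distance bound is optimal for $k\ge3d$. Some structure is needed for such a result: Hanneke and Shaeiri [9] construct classes of VC dimension $d$ in which every concept has teaching dimension $\Omega(d^2)$.

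For approximate teaching, Hanneke et al. [8] study the selection of $k$ examples for a worst-case empirical risk minimizer. For classes such as halfspaces, they show that the optimal error rate lies between order $1/k$ and order $(\log k)/k$. Their selector retains the original labels. Our results show that choosing the labels removes this barrier when $\kappa$ is small. Singla et al. [19] obtain polylogarithmic dependence on $1/\varepsilon$ for a specific stochastic learner under a richness assumption. Liu and Zhu [14] teach specific optimizers with constructed examples. Teachers that change labels appear in [15, 16], again with particular learning procedures. Our guarantee covers all consistent learners at once and uses only existing states.

Several ingredients have precedents. Orienting the graph of neighboring hypotheses is due to Haussler, Littlestone and Warmuth [10]. Lemma 2 is a stable compression property in the sense of [3], and Daniely and Shalev-Shwartz [5] gave a compression scheme of size $d$ for multiclass linear predictors. The analysis of TOW uses the standard principle that expansion forces exponential growth. The union bound in Theorem 4 follows Littlestone and Warmuth [13]. The tower of arcs is modeled on tilings of the hyperbolic plane by right-angled polygons, although its proof is elementary.

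## 6 Conclusion

Under a mild pairwise condition on the features, every linear policy is logarithmically close to one that can be taught with $2d-2$ demonstrations, and a random walk finds such a policy efficiently. This budget is sharp. For $d\ge3$ and $3d\le k\le n/100$, we determined the optimal error up to absolute constants in all four parameters.

One gap remains near the threshold. At $k=2d-2$, our upper and lower bounds on the number of errors differ by a factor of order $d$.

## 7 Appendix

### 7.1 Pivotal states suffice

*Proof of Lemma 1.* Put $W=V(D^\pi_{P(\pi)})$, an open convex set containing $V(\pi)$. Suppose the inclusion is strict. Then some $\psi\in\Psi(D^\pi_{\mathcal S})$ has $\langle w,\psi\rangle<0$ on a nonempty open subset $O$ of $W$.

Let $\mathcal H$ be the finite set of hyperplanes $\psi_{sab}^{\perp}$. Choose $w_0\in V(\pi)$ on none of them. Then choose $w_1\in O$ so that no point of $[w_0,w_1]$ lies on two distinct members $H,H'$ of $\mathcal H$. This only requires avoiding the finitely many proper subspaces $\mathrm{span}(w_0,H\cap H')$.

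Let $u$ be the first point of the segment outside $V(\pi)$. Then $u\ne w_1$, and $\langle u,\psi_{s\pi(s)b}\rangle=0$ for some $s$ and $b$. This is the only member of $\mathcal H$ through $u$, and by genericity it comes from no other state. So the inequalities of $\pi$ in all other states hold strictly at $u$.

A point slightly beyond $u$ lies on no member of $\mathcal H$. It induces a realizable policy that differs from $\pi$ exactly in $s$. Hence $s\in P(\pi)$. But $u\in W$ by convexity, which forces $\langle u,\psi_{s\pi(s)b}\rangle>0$, a contradiction. ∎

### 7.2 Constructing the anchors

*Proof of Lemma 2.* For $U$ with $V(U)\ne\emptyset$, let

$$C(U)=\{w:\langle w,\psi\rangle\ge1\ \ \forall\psi\in U\}.$$

This is a polyhedron with nonempty interior, contained in $V(U)$. We use the following fact.

$(\ast)$ *Let $M$ be an affine subspace of dimension $j$ that meets $C(U)$. There is $B_0\subseteq U$ with $|B_0|\le j$ such that the minimum-norm point of $M\cap C(U')$ is the same for all $B_0\subseteq U'\subseteq U$.*

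To see this, project onto the direction space of $M$. The optimality conditions express the projection of the minimizer as a nonnegative combination of projections of tight constraints. By Carathéodory's theorem, $j$ constraints suffice. They certify optimality for every such $U'$.

**Definition of $f$.** Write $w=(z,x)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $Q(U)$ be the projection of $C(U)$ to the $z$-plane. It is a closed polyhedron with nonempty interior, and $tQ(U)\subseteq Q(U)$ for $t\ge1$.

There are finitely many sets $U$. Fix an open square centered at the origin that contains every vertex of every $Q(U)$ and meets the line through every edge of every $Q(U)$. Let $\Gamma$ be its boundary. Each $Q(U)$ meets the open square, since a planar polyhedron without vertices is either the whole plane or has a full line as an edge.

If $0\in Q(U)$, put $z(U)=0$. Otherwise $Q(U)$ lies in an open half-plane whose boundary passes through the origin, and it meets $\Gamma$ by the scaling property. In this case let $z(U)$ be the most clockwise point of $Q(U)\cap\Gamma$. In both cases, let $f(U)$ be the minimum-norm point of $C(U)$ with $z=z(U)$.

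**Case 1: $0\in Q(U)$.** Then $z(U')=0$ for all $U'\subseteq U$. Applying $(\ast)$ to $M=\{z=0\}$ gives a set $B$ of size at most $d-2$.

**Case 2: $0\notin Q(U)$.** The point $z^*=z(U)$ lies on the boundary of $Q(U)$ and is not a vertex. So it lies in the relative interior of an edge, and near $z^*$ the set $Q(U)$ coincides with a half-plane

$$H=\{z:\langle y,z\rangle\ge c\}\supseteq Q(U),\qquad y\ne0.$$

The minimum of $\langle(y,0),w\rangle$ over $C(U)$ is $c$. A basic optimal solution of the dual linear program gives a linearly independent set $J\subseteq U$ and numbers $\alpha_\psi>0$ with

$$(y,0)=\sum_{\psi\in J}\alpha_\psi\psi,\qquad c=\sum_{\psi\in J}\alpha_\psi>0.\tag{3}$$

The boundary line of $H$ meets the open square, so $H\cap\Gamma$ is an arc with $z^*$ as an endpoint. It is the clockwise endpoint, because $H$ and $Q(U)$ coincide near $z^*$. For $J\subseteq U'\subseteq U$, equation (3) gives $Q(U)\subseteq Q(U')\subseteq H$. Hence $0\notin Q(U')$ and $z(U')=z^*$.

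Let $L=\{w:\langle w,\psi\rangle=1\ \forall\psi\in J\}$, which has dimension $d-|J|$. By (3), every $w\in C(J)$ with $\langle y,z\rangle=c$ lies in $L$. In particular, the projection of $L$ contains an edge of $Q(U)$. The subspace $M=L\cap\{z=z^*\}$ therefore has dimension at most $d-|J|-1$. Moreover,

$$C(U')\cap\{z=z^*\}=C(U')\cap M\qquad\text{for }J\subseteq U'\subseteq U.$$

Apply $(\ast)$ to $M$ and take $B=J\cup B_0$. Then $|B|\le d-1$, and $f(U')=f(U)$ whenever $B\subseteq U'\subseteq U$.

**Computation.** For rational features, the vertices and edge lines of all $Q(U)$ have polynomial encoding length [18, Chapter 10]. A square whose side is a power of two with polynomially many bits is therefore large enough. One linear program tests whether $0\in Q(U)$. Eight more find the endpoints of the intersections of $Q(U)$ with the sides of $\Gamma$, and hence $z(U)$. Finally, $f(U)$ is the solution of a convex quadratic program, which is solvable in polynomial time [11]. ∎

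### 7.3 The tower of arcs

*Proof of Lemma 4.* Put $b=4q$ and identify the unit circle with $\mathbb R/\mathbb Z$. For each *level* $i\in[r]$ and each $j\in\mathbb Z/b^i\mathbb Z$, define the open arc

$$I_{i,j}=\left(\frac{j-3/4}{b^i},\ \frac{j+3/4}{b^i}\right).$$

Its *chord* is the segment joining its endpoints. The arcs of each level cover the circle. Two distinct arcs of one level have intersecting closures only if they are consecutive.

The endpoints at level $i$ are distinct odd multiples of $1/(4b^i)$. The endpoints at lower levels are multiples of $1/(4b^{i-1})=q/b^i$. Thus all endpoints are distinct. Furthermore, the only lower-level endpoint that can lie in the closure of $I_{i,j}$ is its center $j/b^i$, and this requires $q\mid j$.

**Step 1: Cycles of chords.** Form the graph in which two chords are adjacent if they meet. If two chords meet, their endpoints interleave, so each arc contains an endpoint of the other. We claim that every cycle in this graph contains $q+1$ consecutive chords of one level.

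Let $i$ be the highest level occurring in the cycle. If only level $i$ occurs, the cycle consists of all $b^i$ chords of that level, and the claim holds.

Otherwise take a maximal subpath of level-$i$ chords. Up to reversal, its arcs are $I_{i,j},\dots,I_{i,j+t}$. The chords immediately before and after this subpath have lower level. One has an endpoint at $j/b^i$, and the other has an endpoint at $(j+t)/b^i$. Hence $q\mid t$. If $t=0$, these two chords are distinct, since a cycle has at least three vertices, and they share an endpoint. That is impossible. So $t\ge q$, proving the claim.

**Step 2: Assigning arcs to states.** We assign each arc to one of $m$ states so that:

1. arcs with intersecting closures receive different states;
2. arcs of one level whose indices are at cyclic distance at most $q$ receive different states;
3. each state receives at most $A-1$ arcs.

Proceed greedily by increasing level. A closed arc at level $i$ meets at most two closed arcs at each level $i'<i$, because its length is less than $1/(2b^{i'})$. Rules 1 and 2 thus forbid at most $2(r-1)+2q<m/2$ states. There are at most $2b^r$ arcs in total, so rule 3 forbids at most $2b^r/(A-1)\le m/2$ states. Some state is always available.

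**Step 3: Features.** In each state, the target action $0$ has feature vector $0$. Each arc assigned to the state gets its own action, with feature vector

$$\lambda\,(u,-\cos\theta).$$

Here $u$ is the midpoint of the arc, $\theta<\pi/2$ is its angular half-width, and $\lambda>0$. Each remaining action is *spare* and gets a feature vector $\lambda(u,-2)$, with a different unit vector $u$ for each spare action. Writing weights as $(x,t)\in\mathbb R^2\times\mathbb R$, the vector $(0,1)$ realizes the target.

Each nonzero action of each state has its own factor $\lambda$. Before scaling, their feature vectors are pairwise nonparallel. The cross product of difference vectors from two distinct states is therefore a nonzero vector-valued polynomial in the factors. Choose positive factors outside the zero sets of these finitely many polynomials. The instance is then generic.

Consider weights $(x,1)$ with $\|x\|\le1$. Spare actions have negative score. An arc action has nonnegative score exactly on the convex hull of its closed arc, and score zero exactly on its chord. By rule 1, these convex hulls are disjoint for the arcs of one state.

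**Step 4: Few demonstrations cannot confine the learner.** Let $D$ be consistent with $|D|\le q$. We claim that $V(D)$ contains some $(x,t)$ with $x\ne0$ and $t\le\|x\|$.

Suppose not. Since $V(D)$ is open, it is contained in $\{t>\|x\|\}$. The closure of $\{x:(x,1)\in V(D)\}$ is then a convex polygon with nonempty interior, contained in the closed unit disk.

Along each edge of the polygon, some demonstrated action ties with another action of the same state. Their common score is nonnegative, because the demonstrated action scores at least as much as action $0$. By Step 3, one of the two actions is $0$ and the other is an arc action. So the edge lies on a chord assigned to a demonstrated state.

Distinct edges lie on distinct chords, and the chords of consecutive edges meet. These chords form a cycle. By Step 1 and rule 2, they belong to at least $q+1$ states. This contradicts $|D|\le q$ and proves the claim.

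**Step 5: Counting errors.** Take $(x,t)\in V(D)$ as in Step 4. The point $x/\|x\|$ lies in an open arc of every level. By rule 1, these $r$ arcs belong to distinct states. For each of them,

$$\langle u,x\rangle>\|x\|\cos\theta\ge t\cos\theta,$$

so its action scores strictly more than the target action. Hence $\mathrm{err}(D)\ge r$. ∎
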